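\documentclass[11pt]{amsart}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Extreme least singular values without a density]{Extreme least singular values of random row submatrices\\ with finite-variance entries and small atoms}
\author{Claude}
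\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_m$ be an $N_m\times m$ matrix, $N_m/m\to\gamma>1$, whose entries are independent copies of a centered random variable $\xi$ of finite positive variance. The variable is either real ($d=1$), or complex and not confined to a real line ($d=2$). It need not have a density. Let $M_m$ be the minimum of the least singular values of the square row submatrices of $A_m$, and put $h(\gamma)=\gamma\log\gamma-(\gamma-1)\log(\gamma-1)$. Write $p=\max\{\Pp(\xi=0),\Pp(\xi=\xi')\}$, with $\xi'$ an independent copy, and let $H$ be the Shannon entropy of $\xi$, which is infinite unless the law is purely atomic. If $\gamma p<1$ and $h(\gamma)<H$, we prove that
\[
\frac1m\log M_m\xrightarrow{\Pp}-\frac{h(\gamma)}d,
\]
and that a deviation of fixed size has probability $e^{-\Theta(m)}$. If $\gamma p>1$, then $M_m=0$ with high probability. Thus the limit holds at every aspect ratio for atomless laws, and $\gamma=1/p$ is its sharp threshold for laws with both atoms and a continuous part. Earlier non-Gaussian results required real subgaussian entries with a bounded density. For real entries with $p<1/2$ and $H>\log4$, it follows that the Balan--Wang stability parameter at $N_m=2m-1$ has exponential base $1/4$.
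\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ be $\R$ or $\C$, and put $d=\dim_\R\F$. For $A\in\F^{N\times m}$ with $N\ge m$, write $A_I$ for the matrix of rows with indices in $I$. We are concerned with the quantity
\[
M_m(A):=\min_{I\subset[N],\,|I|=m}\sigma_{\min}(A_I).
\]
When $N/m\to\gamma>1$, this minimum has $\exp\{h(\gamma)m+o(m)\}$ terms, where
\[
h(\gamma):=\gamma\log\gamma-(\gamma-1)\log(\gamma-1).
\]

Shmalo \cite{Shmalo} proved that $m^{-1}\log M_m\to-h(\gamma)/d$ in probability for real and complex Gaussian matrices. For real Gaussian matrices with $N=2m-1$, H\"aggblom \cite{Haggblom} found the order of magnitude of $M_m$. Yang, Wen and Shmalo \cite[Theorem~1.1]{YWS} obtained the real exponent for centered subgaussian entries with a bounded density, with deviation probability at most $Ce^{-c\sqrt m}$. They asked about heavier tails and about complex entries, and noted that their method does not reach atomic laws. Wen, H\"aggblom and Yang \cite{WHY} treated submatrices with surplus rows, with exponential deviation bounds at fixed surplus, for the same class of real laws.

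We remove the density altogether, replace subgaussianity by a second moment, and treat both fields. Our standing assumption is
\begin{equation}\label{eq:standing}
\Ee\xi=0,\qquad \Ee|\xi|^2<\infty,\qquad
\Ee(\re z\xi)^2>0\quad\text{for all }z\in\F\setminus\{0\}.
\end{equation}
The last condition means positive variance if $\F=\R$. If $\F=\C$, it means that $\xi$ is not confined to a real line. Let $\mu$ be the law of $\xi$, let $\xi'$ be an independent copy, and define
\[
p:=\max\bigl\{\Pp\{\xi=0\},\,\Pp\{\xi=\xi'\}\bigr\},
\qquad
H:=\Ee\log\frac1{\mu(\{\xi\})}\in(0,\infty].
\]
So $H$ is the Shannon entropy when $\mu$ is purely atomic, and $H=\infty$ otherwise. We use the convention $\log0=-\infty$.

\begin{theorem}[Exponential rate without a density]\label{thm:main}
Let $\xi$ satisfy \eqref{eq:standing}, let the entries of $A_m\in\F^{N_m\times m}$ be independent copies of $\xi$, and suppose that $N_m/m\to\gamma>1$.
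\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
\item If $\gamma p<1$ and $h(\gamma)<H$, then for every $\varepsilon>0$ there are $C,c>0$, depending on $\gamma,\varepsilon,\mu$, such that for all large $m$
\begin{equation}\label{eq:main}
e^{-Cm}\le\Pp\left\{\left|\frac1m\log M_m(A_m)+\frac{h(\gamma)}d\right|>\varepsilon\right\}\le e^{-cm}.
\end{equation}
\item If $\gamma p>1$, then $\Pp\{M_m(A_m)=0\}\ge1-e^{-cm}$ for some $c>0$ and all large $m$.
\end{enumerate}
\end{theorem}

For an atomless law, $p=0$ and $H=\infty$, so (a) applies to every $\gamma>1$. This case contains \cite[Theorem~1.1]{YWS} and, under \eqref{eq:standing}, answers both questions of \cite[Section~7]{YWS}. It also includes singular laws, such as the centered Cantor law and the uniform law on the unit circle.

Part (b) is elementary. It shows that $1/p$ is the exact threshold for a law with both atoms and a continuous part. For instance, if Gaussian entries are independently replaced by zero with probability $p_0\in(0,1)$, the exponent is unaffected for all $\gamma<1/p_0$, while $M_m$ vanishes with high probability for $\gamma>1/p_0$. For a uniform law on $L$ points satisfying \eqref{eq:standing}, the hypotheses of (a) reduce to $h(\gamma)<\log L$, because $h(\gamma)>\log\gamma$. For random signs this includes $1<\gamma\le1.29$.

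\begin{remark}[Normalization]\label{rem:normalization}
Multiplying $\xi$ by a positive constant preserves $p$ and $H$ and shifts $m^{-1}\log M_m$ by $O(1/m)$. We therefore take $\Ee|\xi|^2=1$ in all proofs.
\end{remark}

\paragraph{Comparison with the bounded-density argument.}
A bounded density controls small-ball probabilities in every direction and at every scale. Without one, such control can fail in many directions. Our proof has four parts.
\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
\item If $\gamma p<1$, all unit vectors annihilated by $m-2$ rows have $\ell_1$-norm of order $\sqrt m$. This is incompressibility in the sense of Rudelson and Vershynin \cite{RV}, obtained here by the small-ball method of Koltchinskii and Mendelson \cite{KM}.
\item In a Gaussian random direction, the high-frequency part of the smoothed density of a row is small, outside a superexponentially unlikely event. The use of high Fourier moments for this purpose is due to Hu, Song and Wu \cite{HSW}, for uniform laws on finite real sets. Gong \cite{Gong} gave a version with Gaussian directions for random signs. We prove an estimate for all laws satisfying \eqref{eq:standing}, using the Cauchy--Binet formula in place of a count of linear relations. The role of the entropy is as in Jain, Sah and Sawhney \cite{JSS}.
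\item A form of Tikhomirov's inversion of randomness \cite{Tikhomirov} (see also \cite{Gong}) transfers this estimate to the normals of all row hyperplanes at once. We smooth each row at a scale adapted to its norm, which is why two moments suffice. The outcome is a two-sided small-ball estimate.
\item As in \cite{YWS}, a small singular value is found by a second-moment argument with probe rows. The pair estimate used there is unavailable, since a single discrete probe may have too little entropy to resolve two exponentially narrow constraints. We move the two constraints onto two other rows, and then select auxiliary rows greedily to bound the second moment. A different sequential selection is used for surplus rows in \cite{WHY}.
\end{enumerate}
For uniform laws on finite real sets, the lower bound on $M_m$ in (a) already follows from \cite{Tikhomirov,JSS,HSW} by a union bound. Those one-matrix estimates do not give the upper bound.

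\subsection{Phase retrieval and almost-sure convergence}

A matrix $A\in\R^{(2m-1)\times m}$ determines every $x\in\R^m$ up to sign from the coordinatewise magnitudes $|Ax|$ if and only if $M_m(A)>0$ \cite{BCE}. In that case the stability parameter of Balan and Wang \cite{BW},
\[
\omega(A):=\min\{\sigma_m(A_{J^c}):\operatorname{rank}A_J<m\},
\]
equals $M_m(A)$; see \cite[Proposition~1.3]{YWS}.

\begin{corollary}[Balan--Wang base]\label{cor:phase}
In Theorem~\ref{thm:main}, let $\F=\R$ and $N_m=2m-1$. If $p<1/2$ and $H>\log4$, then $\omega(A_m)^{1/m}\to1/4$ almost surely under any coupling of the matrices. Both conditions hold whenever $p<1/4$, for example for the uniform law on $\{0,\pm1,\pm2\}$.
\end{corollary}

\begin{corollary}[Uniform almost-sure law]\label{cor:as}
Let $\xi$ satisfy \eqref{eq:standing}, and let $A_m(\gamma)$ be the upper left $(\lceil\gamma m\rceil-1)\times m$ corner of an infinite array of independent copies of $\xi$. Almost surely, $m^{-1}\log M_m(A_m(\gamma))\to-h(\gamma)/d$ uniformly on compact subsets of the interval
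\[
\Gamma:=\{\gamma>1:\gamma p<1,\ h(\gamma)<H\}.
\]
\end{corollary}

\begin{remark}[Scope of the assumptions]
The interval $\Gamma$ is nonempty for every law satisfying \eqref{eq:standing}. Theorem~\ref{thm:main} leaves out two cases. One is the boundary $\gamma p=1$. The other is $\gamma p<1$ with $h(\gamma)\ge H$, which can occur only for purely atomic laws of finite entropy. We do not claim that the entropy condition is necessary.
\end{remark}

Section~\ref{sec:prelim} contains the Fourier estimates, and Section~\ref{sec:geometry} applies them to hyperplane normals. The two tails are bounded in Sections~\ref{sec:lower} and~\ref{sec:upper}. The results above are deduced in Section~\ref{sec:conclusion}.

\section{Preliminaries and local anti-concentration}\label{sec:prelim}

Throughout, $X=(\xi_1,\dots,\xi_m)$ is a row vector of independent copies of $\xi$. The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert--Schmidt norm; in $\F$ and $\F^2$ we write $|\cdot|$. Constants may depend on $\mu$ and on fixed parameters, and $m$ is always sufficiently large.

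We use two classical inequalities. Esseen's inequality \cite{Esseen} states that, for a random vector $Y$ in $\R^n$ and $\Lambda>0$,
\[
\sup_z\Pp\{|Y-z|\le1/\Lambda\}\le C_n\Lambda^{-n}\int_{|\lambda|\le\Lambda}|\Ee e^{i\langle\lambda,Y\rangle}|\,d\lambda .
\]
The Kolmogorov--Rogozin inequality \cite{Rogozin} states that, if each of $r$ independent real variables gives mass at most $1-a$ to every interval of length $l$, then their sum gives mass at most $C/\sqrt{ar}$ to every such interval.

Fix $0<\kappa<\kappa'<H$ and $0<\delta\le1/2$.

\begin{lemma}[Typical rows]\label{lem:typical}
There are Borel sets $\cT=\cT_m\subset\F^m$ with $\Pp\{X\notin\cT\}\le e^{-cm}$ and the following property. For each integer $r\ge1$ there are $\eta_r\in(0,1)$ and $C_r$ such that every subspace $E$ of dimension at most $r$ satisfies
\[
\Pp\{X\in\cT,\ \dist(X,E)\le\eta_r\}\le C_re^{-\kappa'm}.
\]
\end{lemma}

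\begin{proof}
For $T\ge1$ put $g(z)=\min\{T,-\log\mu\{w:|w-z|\le2/T\}\}$. By monotone convergence we can fix $T$ with $\Ee g(\xi)>\kappa'$. Let $\cT=\{x:\sum_jg(x_j)\ge\kappa'm\}$. Hoeffding's inequality bounds $\Pp\{X\notin\cT\}$. If $|z-y|\le1/T$, the ball of radius $2/T$ about $z$ contains the ball of radius $1/T$ about $y$. Hence
\begin{equation}\label{eq:information}
\Ee\bigl[e^{g(\xi)}\1_{\{|\xi-y|\le1/T\}}\bigr]\le1\qquad(y\in\F).
\end{equation}
Choose a full-size minor of largest modulus in a basis matrix of $E$, with coordinate set $J$. By Cramer's rule, every $x\in E$ satisfies $x_j=l_j(x_J)$ for $j\notin J$, where the linear forms $l_j$ have coefficients of modulus at most one. With $\eta_r=1/((r+1)T)$, the inequality $\dist(X,E)\le\eta_r$ forces $|\xi_j-l_j(X_J)|\le1/T$ for all $j\notin J$. Now condition on $X_J$, use
$\1_\cT(X)\le e^{rT-\kappa'm}\prod_{j\notin J}e^{g(\xi_j)}$,
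and apply \eqref{eq:information} to each factor.
\end{proof}

Set
\[
\tau(x):=\max\{2,\|x\|/\sqrt m\},\qquad \cT_0:=\cT\cap\{x:\tau(x)=2\}.
\]
The law of large numbers gives $\Pp\{X\in\cT_0\}\to1$.

Let $q\in\{1,2\}$ and $n=qd$. Identify the row space $\F^q$ with $\R^n$ through $\langle\lambda,z\rangle=\re(z\lambda^*)$, and let $\varphi_s$ be the $N(0,s^2I_n)$ density. Fix a smooth even $\chi:\R^n\to[0,1]$ that equals one on $\{|\lambda|\le1\}$ and vanishes on $\{|\lambda|\ge2\}$.

Call $w\in\F^m$ \emph{spread} if $\|w\|\le2$ and $\|w\|_1\ge\delta\sqrt m$. Call $W\in\F^{m\times q}$ spread if $Wu$ is spread for every unit $u$. A spread vector has at least $\delta^2m/36$ coordinates with
\begin{equation}\label{eq:middle}
\frac{\delta}{3\sqrt m}\le|w_j|\le\frac{12}{\delta\sqrt m},
\end{equation}
since the smaller and the larger coordinates each contribute at most $\delta\sqrt m/3$ to $\|w\|_1$. By \eqref{eq:standing} and Taylor expansion, $|\Ee e^{i\re z\xi}|\le e^{-c|z|^2}$ for small $z$. We can therefore fix $c_0>0$ such that, with $\Lambda:=c_0\sqrt m$, every spread $W$ satisfies
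\begin{equation}\label{eq:decay}
|\Ee e^{i\langle\lambda,XW\rangle}|\le e^{-c|\lambda|^2}\qquad(|\lambda|\le2\Lambda).
\end{equation}
This remains true when one coordinate of $X$ is held fixed.

Let $\psi$ be the inverse Fourier transform of $\chi(\cdot/\Lambda)$. It is real, and $|\psi(z)|\le C\Lambda^n(1+\Lambda|z|)^{-n-1}$. For $\cU\in\{\cT,\cT_0\}$ and $t>0$, define a smoothed density of $XW$ at the origin, together with its low- and high-frequency parts:
\begin{align*}
\rho_t^\cU(W)&:=\Ee_X\bigl[\1_\cU(X)\,\varphi_{t\tau(X)}(XW)\bigr],\\
L_t^\cU(W)&:=\Ee_X\bigl[\1_\cU(X)\,(\varphi_{t\tau(X)}*\psi)(XW)\bigr],
\qquad \Delta_t^\cU:=\rho_t^\cU-L_t^\cU .
\end{align*}
We abbreviate $\rho_t^\cT$ to $\rho_t$. Note that $\rho_t^\cU\le\rho_t\le t^{-n}$ and $|L_t^\cU|\le C\Lambda^n$.

Finally, let $G\in\F^{m\times q}$ have independent $N(0,1/m)$ real coordinates. For fixed $x$, the vector $xG$ has law $N(0,m^{-1}\|x\|^2I_n)$.

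\begin{lemma}[Gaussian perturbation]\label{lem:perturb}
For every $V\in\F^{m\times q}$ and $t>0$,
\[
2^{-n}\rho_t^\cU(V)\le\Ee_G\rho_t^\cU(V+tG)\le2^n\rho_{2t}^\cU(V),
\qquad
\bigl(\Ee_G\rho_t^\cU(V+tG)^2\bigr)^{1/2}\le C\rho_{2t}(V).
\]
\end{lemma}

\begin{proof}
Fix $x$, and put $s=t\tau(x)$ and $\sigma=t\|x\|/\sqrt m\le s$. Averaging over $G$ replaces $\varphi_s$ by $\varphi_{(s^2+\sigma^2)^{1/2}}$, whose width lies in $[s,2s]$. The first claim follows because $\varphi_a\le(a'/a)^n\varphi_{a'}$ for $a\le a'$. Also
\[
\Ee_G\varphi_s(z+txG)^2=(4\pi s^2)^{-n/2}\varphi_{(s^2/2+\sigma^2)^{1/2}}(z)
\le Cs^{-2n}e^{-|z|^2/(3s^2)}\le C\varphi_{2s}(z)^2 .
\]
Minkowski's integral inequality gives the second claim.
\end{proof}

\begin{lemma}[Low frequencies]\label{lem:low}
There are $C_1,c_1>0$ such that:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
\item $|L_t^\cU(W)|\le C_1$ for every spread $W$ and every $t>0$;
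\item if $q=1$, $v$ is spread, and $0<t\le m^{-2}$, then $\Ee_GL_t^{\cT_0}(v+tG)\ge c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be spread. By \eqref{eq:decay} and Esseen's inequality, conditionally on any one $\xi_j$, the vector $XW$ gives mass at most $C\Lambda^{-n}$ to each ball of radius $1/\Lambda$. The decay of $\psi$ then yields
\begin{equation}\label{eq:coarse}
\Ee\bigl[(\varphi_s*|\psi|)(XW)\mid\xi_j\bigr]\le C\qquad(s>0,\ 1\le j\le m).
\end{equation}
We claim that, for any measurable width $s(x)\in[t\tau(x),2t\tau(x)]$,
\begin{equation}\label{eq:long-rows}
\Ee\bigl[\1_{\{\tau(X)>2\}}(\varphi_{s(X)}*|\psi|)(XW)\bigr]=o(1),
\end{equation}
uniformly in $t$ and $W$. Put $Y=m^{-1}\sum_j|\xi_j|^2\1_{\{|\xi_j|>m^{1/8}\}}$, so that $\Ee Y\to0$. By Hoeffding's inequality, $\|X\|^2/m\le Y+2$ outside an event of probability at most $e^{-2\sqrt m}$. That event contributes $O(\Lambda^ne^{-2\sqrt m})$. Outside it, if $2^k<\tau(X)\le2^{k+1}$ with $k\ge1$, then $Y\ge4^k/2$ and $\varphi_{s(X)}\le4^n\varphi_{2^{k+2}t}$. The remaining contribution is thus at most
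\[
C\sum_{k\ge1}4^{-k}\,\Ee\bigl[Y\,(\varphi_{2^{k+2}t}*|\psi|)(XW)\bigr]\le C\Ee Y,
\]
where we applied \eqref{eq:coarse} to each summand of $Y$. This proves \eqref{eq:long-rows}. Part (a) follows from \eqref{eq:long-rows} and from \eqref{eq:coarse} with $s=2t$.

For (b), we have $\Ee_GL_t^{\cT_0}(v+tG)=\Ee[\1_{\cT_0}(X)(\varphi_{s(X)}*\psi)(Xv)]$, where $s(x)=t(\tau(x)^2+\|x\|^2/m)^{1/2}$. By \eqref{eq:long-rows} and Lemma~\ref{lem:typical}, removing the indicator costs $o(1)$. Fourier inversion gives $\|\varphi_s*\psi-\psi\|_\infty\le Cs^2\Lambda^{d+2}$, and $\Ee s(X)^2\le Cm^{-4}$. Hence
\[
\Ee_GL_t^{\cT_0}(v+tG)=(2\pi)^{-d}\int\chi(\lambda/\Lambda)\,\Ee e^{i\langle\lambda,Xv\rangle}\,d\lambda+o(1).
\]
Consider the lower limit, as $m\to\infty$, of the infimum of the first term over spread $v$, and take a sequence of vectors realizing it. Split $Xv$ into the sum over the coordinates satisfying \eqref{eq:middle} and the independent remainder. Along a subsequence, the first part converges in law to a nondegenerate Gaussian, by Lindeberg's theorem and \eqref{eq:standing}. The remainder has bounded variance, so we may assume that it also converges in law. By \eqref{eq:decay} and dominated convergence, the lower limit is the density at zero of the sum of these two independent limits. A nondegenerate Gaussian density is positive everywhere, so this number is positive.
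\end{proof}

\begin{lemma}[High frequencies]\label{lem:high}
For every $K>0$ there is an even integer $r$ such that, for all large $m$,
\[
\Ee_G\Delta_t^\cU(G)^r\le e^{-Km}\qquad(e^{-\kappa m/n}\le t\le1).
\]
\end{lemma}

\begin{proof}
Fourier inversion gives
\[
\Delta_t^\cU(W)=(2\pi)^{-n}\,\Ee_X\int\1_\cU(X)\,e^{-t^2\tau(X)^2|\lambda|^2/2}\bigl(1-\chi(\lambda/\Lambda)\bigr)e^{i\langle\lambda,XW\rangle}\,d\lambda .
\]
Expand the $r$th power. Let $Y\in\F^{r\times m}$ have as its rows the $r$ independent copies of $X$, and let $\Theta\in\F^{r\times q}$ have the $r$ frequencies as its rows. At $W=G$ the total phase $\re\operatorname{tr}(\Theta^*YG)$ is Gaussian with variance $\|\Theta^*Y\|^2/m$. After averaging over $G$ the integrand is nonnegative, and
\begin{equation}\label{eq:moment}
\Ee_G\Delta_t^\cU(G)^r\le\Ee\left[\1_{\{Y\in\cT^r\}}\int_{\mathcal D}f_Y(\Theta)\,d\Theta\right].
\end{equation}
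Here $\mathcal D$ is the set where every row of $\Theta$ has norm at least $\Lambda$, and
\[
f_Y(\Theta):=(2\pi)^{-nr/2}\exp\left(-\frac{t^2\|\Theta\|^2}2-\frac{\|\Theta^*Y\|^2}{2m}\right).
\]
Write $Y^J$ for the matrix of columns with indices in $J$. Then $f_Y\le f_{Y^J}$, and integration over all of $\F^{r\times q}$ gives
\[
\int f_{Y^J}=\det\bigl(t^2I_r+Y^J(Y^J)^*/m\bigr)^{-n/2}.
\]

Let $j(Y)$ count the rows of $Y$ that lie within distance $\eta_r$ of the span of the preceding rows. The other $r-j(Y)$ rows have Gram determinant at least $\eta_r^{2r}$. By Cauchy--Binet, one of their maximal minors has squared modulus at least $\eta_r^{2r}m^{-r}$. Enlarge its column set to a set $J$ of size $r$. Expanding the last determinant in principal minors of $Y^J(Y^J)^*/m$, and keeping one term, we obtain
\begin{equation}\label{eq:few-columns}
\int f_{Y^J}\le\bigl(t^{2j(Y)}\eta_r^{2r}m^{-2r}\bigr)^{-n/2}\le(m/\eta_r)^{nr}e^{\kappa mj(Y)}.
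\end{equation}

Choose $j_0$, independently of $r$, with $(\kappa'-\kappa)j_0\ge K+1$. Exposing the rows in order and using Lemma~\ref{lem:typical} gives $\Pp\{Y\in\cT^r,\ j(Y)=j\}\le2^r(C_re^{-\kappa'm})^j$. So the event $j(Y)>j_0$ contributes at most $m^{O_r(1)}e^{-(K+1)m}$ to \eqref{eq:moment}.

For $j(Y)\le j_0$ we use the columns outside $J$. A column $y$ of $Y$ satisfies
\begin{equation}\label{eq:one-column}
\sup_{\Theta\in\mathcal D}\Ee e^{-|\Theta^*y|^2/(2m)}\le C'/\sqrt r,
\end{equation}
with $C'$ independent of $r$. Indeed, some column $\theta$ of $\Theta$ has at least $r/2$ entries of modulus at least $c_0\sqrt m/2$. By \eqref{eq:standing} and compactness, there are $a,l>0$ such that each variable $\re z\xi$ with $|z|\ge c_0/2$ gives mass at most $1-a$ to every interval of length $l$. Apply the Kolmogorov--Rogozin inequality to $\re(\theta^*y)/\sqrt m$, and sum over a partition of $\R$ into such intervals, to get \eqref{eq:one-column}.

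Put $Q_m=(m/\eta_r)^{nr}e^{\kappa mj_0}$. By \eqref{eq:few-columns}, the event $j(Y)\le j_0$ is covered by the events $\{\int f_{Y^J}\le Q_m\}$ with $|J|=r$. Each of these depends only on $Y^J$. Integrating the other $m-r$ columns first, we bound the contribution of $j(Y)\le j_0$ by $m^rQ_m(C'/\sqrt r)^{m-r}$. Choose $r$ even with $e^{\kappa j_0}C'/\sqrt r\le e^{-K-1}$. This contribution is then also at most $m^{O_r(1)}e^{-(K+1)m}$.
\end{proof}

\section{Geometry of random hyperplane normals}\label{sec:geometry}

Write $N=N_m$, and let $X_1,\dots,X_N$ be the rows of $A_m$. Throughout this section we assume $\gamma p<1$. The next lemma is the only place where that assumption is used directly.

\begin{lemma}[All normals are spread]\label{lem:spread}
There is $\delta\in(0,1/2]$ such that, with probability at least $1-e^{-cm}$, every unit vector $v$ annihilated by at least $m-2$ rows of $A_m$ satisfies $\|v\|_1\ge2\delta\sqrt m$.
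\end{lemma}

\begin{proof}
Choose $\zeta>0$ with $\gamma(p+3\zeta)<1$. We first find $s>0$ such that
\begin{equation}\label{eq:atom}
\Pp\{|Xv|\le s\}\le p+\zeta\qquad\text{for all $m$ and all unit }v\in\F^m.
\end{equation}
Suppose there are counterexamples with $s\to0$, and order the coordinates of each by decreasing modulus. Along a subsequence, $v_1\to a$, $v_2\to a'$, and $\sum_{j\ge3}\xi_jv_j$ converges in law to a variable $S$, taken independent of $\xi_1,\xi_2$. By the portmanteau theorem, $a\xi_1+a'\xi_2+S$ vanishes with probability at least $p+\zeta$. There are three cases.
\begin{itemize}[leftmargin=2em]
\item If $a'\ne0$, then $a\ne0$. By Cauchy--Schwarz, each atom of $a\xi_1+a'\xi_2$ has mass at most $\sum_z\mu(\{z\})^2\le p$.
\item If $a'=0$ and $|a|=1$, then $S=0$, and the probability is $\Pp\{\xi=0\}\le p$.
\item If $a'=0$ and $|a|<1$, Lindeberg's theorem shows that $S$ is a nondegenerate Gaussian, and the probability is zero.
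\end{itemize}
Each case is a contradiction, so \eqref{eq:atom} holds.

Let $f(z)=(1-(|\re z|+|\im z|)/s)_+$, let $\mathcal C$ be the set of unit vectors with $\|v\|_1\le2\delta\sqrt m$, and put
\[
Y=\sup_{v\in\mathcal C}\frac1N\sum_{i=1}^N\bigl(f(X_iv)-\Ee f(Xv)\bigr).
\]
Let $Z=N^{-1/2}\sum_i\epsilon_iX_i$, with independent uniform signs $\epsilon_i$. Symmetrization and two applications of the contraction inequality $\Ee\sup_u\sum_i\epsilon_i\phi(u_i)\le\operatorname{Lip}(\phi)\,\Ee\sup_u\sum_i\epsilon_iu_i$ \cite[Chapter~4]{LT} give, for every $T>0$,
\[
\Ee Y\le\frac4{s\sqrt N}\,\Ee\sup_{v\in\mathcal C}|Zv|
\le\frac4s\Bigl(2\delta T+\bigl(\Ee|Z_1|^2\1_{\{|Z_1|>T\}}\bigr)^{1/2}\Bigr).
\]
In the second step we split the coordinates of $Z$ at modulus $T$ and used $m\le N$. The variable $Z_1$ converges in law to a Gaussian with the same second moment, so $|Z_1|^2$ is uniformly integrable in $N$. Choosing first $T$ and then $\delta$ makes $\Ee Y\le\zeta$. By the bounded differences inequality, $Y\le2\zeta$ with probability at least $1-e^{-2\zeta^2N}$. On that event, \eqref{eq:atom} shows that each $v\in\mathcal C$ is annihilated by at most $(p+3\zeta)N<m-2$ rows.
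\end{proof}

We use this value of $\delta$ from now on. Let $q\in\{1,2\}$. Call $B\in\F^{(m-q)\times m}$ \emph{admissible} if its rows $B_i$ belong to $\cT$, if $\prod_i\tau(B_i)\le6^{(\gamma+1)m}$, and if every unit $v\in\ker B$ satisfies $\|v\|_1\ge2\delta\sqrt m$.

For each $B$, choose measurably a matrix $V_B\in\F^{m\times q}$ with orthonormal columns in $\ker B$. Then $|xV_B|$ is at most the distance from $x$ to the row span of $B$, with equality when the rows are linearly independent. Given constants $b,C_2>0$, call $B$ \emph{regular} if
\begin{equation}\label{eq:R1}
\Pp_X\{X\in\cT,\ \tau(X)\le u,\ |XV_B|\le s\}\le C_2u^{qd}(s^{qd}+e^{-\kappa m})\qquad(u\ge2,\ s>0)
\end{equation}
and, in the case $q=1$, also
\begin{equation}\label{eq:R2}
\Pp_X\{X\in\cT_0,\ |XV_B|\le s\}\ge bs^d\qquad(C_2e^{-\kappa m/d}\le s\le m^{-2}).
\end{equation}

\begin{theorem}[Small-ball law for normals]\label{thm:local}
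Let $0<\kappa<H$. The constants $b,C_2$ can be chosen so that the following holds for $q=1,2$. If $B$ has $m-q$ independent rows distributed as $X$, then for every $K>0$ and all large $m$,
\[
\Pp\{B\text{ is admissible but not regular}\}\le e^{-Km}.
\]
\end{theorem}

\begin{proof}
Put $t_0=\delta/3$, $\zeta=\min\{1,c_1/2\}$ and $D=\max\{t_0^{-n},2^n(C_1+2)\}$. By a \emph{scale} we mean a number $t=2^{-i}t_0\ge e^{-\kappa m/n}$, where $i\ge0$ is an integer. There are $O(m)$ scales.

Let $B$ be admissible, let $t$ be a scale, and write $V=V_B$ and $W=V+tG$. With probability at least $1-e^{-cm}$ we have $\|G\|\le3$. In that case $\|W-V\|\le\delta$, so $W$ is spread and $\|W\|\le2$. Lemma~\ref{lem:low}(a) and the bound $|L_t^\cU|\le C\Lambda^n$ therefore give
\begin{equation}\label{eq:low-L2}
\bigl(\Ee_GL_t^\cU(W)^2\bigr)^{1/2}\le C_1+1.
\end{equation}
Let $\mathcal B_{t,\cU}$ be the set of admissible $B$ for which
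\[
\rho_{2t}(V)\le D\qquad\text{and}\qquad\Ee_G|\Delta_t^\cU(W)|>\zeta.
\]

\emph{Step 1: these sets are superexponentially unlikely.}
Fix $B\in\mathcal B_{t,\cU}$. Lemma~\ref{lem:perturb} and \eqref{eq:low-L2} give $\Ee_G\Delta_t^\cU(W)^2\le C$. By Paley--Zygmund, $|\Delta_t^\cU(W)|>\zeta/2$ with probability bounded below by a positive constant. Moreover $\Ee_G\rho_t(W)\le2^nD$, and $\Ee_G|B_iW|^2\le nt^2\tau(B_i)^2$ because $B_iV=0$. By Markov's inequality, there are constants $D'\ge1$ and $c>0$ such that, with probability at least $c$, we have both $\sum_i|B_iW|^2/(t\tau(B_i))^2\le D'm$ and
\[
W\in\cW:=\{W':\|W'\|\le2,\ \rho_t(W')\le D',\ |\Delta_t^\cU(W')|>\zeta/2\}.
\]
The set $\cW$ does not depend on $B$. Put $\Pi_B(W')=\prod_i\1_\cT(B_i)\varphi_{t\tau(B_i)}(B_iW')$. The bound on $\prod_i\tau(B_i)$ gives
\[
\Ee_G[\1_\cW(W)\Pi_B(W)]\ge C^{-m}t^{-n(m-q)}.
\]
The density of $W$ is at most $(m/2\pi)^{nm/2}t^{-nm}$ everywhere. The density of $G$ is at least $(m/2\pi)^{nm/2}e^{-2m}$ on $\cW$. Consequently, for every matrix $B$,
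\[
\1_{\mathcal B_{t,\cU}}(B)\le C^mt^{-nq}\,\Ee_G[\1_\cW(G)\Pi_B(G)].
\]
Now average over $B$. Independence of the rows gives $\Ee_B\Pi_B(G)=\rho_t(G)^{m-q}$, which is at most $(D')^m$ on $\cW$. Since $t^{-nq}\le e^{2\kappa m}$,
\[
\Pp\{B\in\mathcal B_{t,\cU}\}\le C^m\,\Pp\{|\Delta_t^\cU(G)|>\zeta/2\},
\]
where $C$ is independent of $K$. Lemma~\ref{lem:high}, with a sufficiently large exponent, and Markov's inequality show that the union of all the sets $\mathcal B_{t,\cU}$ has probability at most $e^{-Km}$.

\emph{Step 2: an admissible matrix outside this union is regular.}
We have $\rho_t(V)\le D$ for $t\ge t_0$. If $t$ is a scale and $\rho_{2t}(V)\le D$, then $\Ee_G|\Delta_t^\cU(W)|\le\zeta$ for both choices of $\cU$. Lemma~\ref{lem:perturb} and \eqref{eq:low-L2} then give $\rho_t(V)\le2^n(C_1+2)\le D$. By induction, both estimates hold at every scale.

For $s>t_0$, inequality \eqref{eq:R1} is trivial when $C_2$ is large. For $s\le t_0$, take the least scale $t\ge s$, so that $t\le2\max\{s,e^{-\kappa m/n}\}$. On the event in \eqref{eq:R1} we have $\varphi_{t\tau(X)}(XV)\ge c(tu)^{-n}$. Thus \eqref{eq:R1} follows from $\rho_t(V)\le D$.

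Let $q=1$, and let $t\le m^{-2}$ be a scale. Lemmas~\ref{lem:perturb} and~\ref{lem:low}(b) give
\[
\Ee[\1_{\cT_0}(X)\varphi_{4t}(XV)]=\rho_{2t}^{\cT_0}(V)\ge2^{-d}(c_1-\zeta)\ge c_1/8.
\]
For $|z|>Tt$ we have $\varphi_{4t}(z)\le4e^{-3T^2/128}\varphi_{8t}(z)$. Since $\rho_{4t}(V)\le D$, the region $|XV|>Tt$ contributes at most $c_1/16$ if $T\ge1$ is a large constant. Hence $\Pp\{X\in\cT_0,\ |XV|\le Tt\}\ge ct^d$. Taking $C_2\ge2T$ and a scale $t\in(s/(2T),s/T]$ proves \eqref{eq:R2}.
\end{proof}

\begin{corollary}[Simultaneous regularity]\label{cor:regular}
With probability at least $1-e^{-cm}$, every submatrix formed by $m-1$ or $m-2$ rows of $A_m$ is admissible and regular.
\end{corollary}

\begin{proof}
Since $\Ee\tau(X)\le3$, we have $\Pp\{\prod_{i\le N}\tau(X_i)>6^N\}\le2^{-N}$. Together with Lemmas~\ref{lem:typical} and~\ref{lem:spread}, this gives admissibility. For regularity, apply Theorem~\ref{thm:local} with $K=\gamma+1$ to each of the at most $2^N$ submatrices.
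\end{proof}

\section{Lower-tail estimate}\label{sec:lower}

In this section and the next we assume the hypotheses of Theorem~\ref{thm:main}(a), write $h=h(\gamma)$, and fix $\kappa\in(h,H)$.

\begin{proposition}[No submatrix falls below the scale]\label{prop:lower}
For every $\varepsilon>0$,
\[
\Pp\{M_m(A_m)\le e^{-(h+\varepsilon)m/d}\}\le e^{-cm}.
\]
\end{proposition}

\begin{proof}
We may assume $h+\varepsilon\le\kappa$. Put $t=e^{-(h+\varepsilon)m/d}$ and $u=e^{\varepsilon m/(2d)}$. By Markov's inequality, $\max_i\tau(X_i)\le u$ with probability at least $1-Nu^{-2}$. We restrict to this event and to that of Corollary~\ref{cor:regular}.

Suppose $\sigma_{\min}(A_I)\le t$. A corresponding unit left singular vector has a coordinate $i\in I$ of modulus at least $m^{-1/2}$. Hence $X_i$ is within distance $\sqrt m\,t$ of the row span of $B=A_{I\setminus\{i\}}$. Thus $B$ is regular, $X_i\in\cT$, $\tau(X_i)\le u$, and $|X_iV_B|\le\sqrt m\,t$. For fixed $(I,i)$, the row $X_i$ is independent of $B$. By \eqref{eq:R1}, the union of these events has probability at most
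\[
m\binom Nm C_2u^d\bigl(m^{d/2}t^d+e^{-\kappa m}\bigr)=e^{-\varepsilon m/2+o(m)}.\qedhere
\]
\end{proof}

\section{Upper-tail estimate}\label{sec:upper}

\begin{proposition}[Some submatrix attains the scale]\label{prop:upper}
For every $\alpha\in(0,h)$,
\[
\Pp\{M_m(A_m)>e^{-\alpha m/d}\}\le e^{-cm}.
\]
\end{proposition}

Put $t=e^{-\alpha m/d}$, and let $\nu$ be the law of $X$ conditioned on $\cT_0$. Then $\nu\le2\mu^{\otimes m}$. For a family $F$ of rows, $\dist(y,F)$ means the distance from $y$ to its span, and $F\cup y$ is the family with $y$ appended. Call a family of $m-q$ vectors in $\cT_0$, $q\in\{1,2\}$, \emph{good} if it is linearly independent, admissible, and regular. This does not depend on the order of its members. By \eqref{eq:R1} and $\Ee|XV_F|^2=q$, a good family satisfies
\begin{equation}\label{eq:good}
\nu\{y:\dist(y,F)\le s\}\le C(s^{qd}+e^{-\kappa m})\quad(s\ge0),
\qquad\int\dist(y,F)^2\,d\nu(y)\le4.
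\end{equation}
If $q=1$, then \eqref{eq:R2} also gives
\begin{equation}\label{eq:good-lower}
\nu\{y:\dist(y,F)\le t\}\ge bt^d.
\end{equation}

The next lemma lets us move a small-distance constraint from one row to another.

\begin{lemma}[Exchanging two rows]\label{lem:exchange}
Let $x,y$ be independent with law $\nu$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
\item Let $E$ be a fixed good family of $m-2$ rows, and let $R\ge1$. The probability that $E\cup x$ and $E\cup y$ are good, while
\[
\dist(y,E\cup x)\le t\qquad\text{and}\qquad\dist(x,E\cup y)>Rt,
\]
is at most $C(R^{-1/3}t^d+e^{-\kappa m})$, with $C$ independent of $R$ and $E$.
\item If $E$ consists of $m-2$ further independent samples from $\nu$, then
\[
\Pp\{E\text{ is good and }E\cup y\text{ is not good}\}\le Ce^{-\kappa m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a=\dist(x,E)$ and $a'=\dist(y,E)$. Computing the Gram determinant of $E\cup x\cup y$ in two orders gives
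\[
a\,\dist(y,E\cup x)=a'\,\dist(x,E\cup y).
\]
On the event in question, therefore, $a>Ra'>0$. If $a>R^{1/3}$, we integrate over $y$ first and use both parts of \eqref{eq:good}. This case has probability at most $CR^{-2/3}t^d$.

If $a\le R^{1/3}$, then $a'<R^{-2/3}$ and $\dist(x,E\cup y)\le R^{1/3}t/a'$. Integrating over $x$ first bounds the probability of this case by $Ce^{-\kappa m}+C\Ee f(a')$, where
\[
f(s)=\1_{\{s<R^{-2/3}\}}\min\{1,(R^{1/3}t/s)^d\}.
\]
The function $f$ is nonincreasing and at most one. Applying \eqref{eq:good} with $q=2$ to its level sets gives
\[
\Ee f(a')\le Ce^{-\kappa m}+C\int_0^\infty f(s)s^{2d-1}\,ds\le Ce^{-\kappa m}+CR^{-d/3}t^d.
\]

(b) If $E$ is good, then $y$ lies in its span with probability at most $Ce^{-\kappa m}$, by \eqref{eq:good}. Also $E\cup y$ is admissible, since its rows lie in $\cT_0$ and its kernel is contained in that of $E$. By Theorem~\ref{thm:local} and $\nu\le2\mu^{\otimes m}$, the probability that $E\cup y$ is admissible but not regular is at most $2^me^{-Km}$. Take $K=\kappa+1$.
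\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose $\beta\in(1,\gamma)$ with $h(\beta)>\alpha$, and put $Q=2^{26}$. Let $k=\lfloor\theta m\rfloor$, where $\theta>0$ is so small that, for large $m$,
\begin{equation}\label{eq:theta}
\beta+(4Q+1)\theta<\gamma,\qquad\theta\log4<\kappa-\alpha,\qquad
\binom{\lfloor\beta m\rfloor}{m-k-1}\ge t^{-d}.
\end{equation}
Extend the rows of $A_m$ to an infinite i.i.d.\ sequence and retain those in $\cT_0$. The retained rows are independent with law $\nu$. From them take, in order, $\lfloor\beta m\rfloor$ \emph{base rows}, then $4k$ \emph{candidate blocks} of $Q$ rows each, and then $k$ \emph{probes}.

Call a family of $m-1$ rows \emph{sound} if it and all its subfamilies of size $m-2$ are good. Since $\Pp\{X\in\cT_0\}\to1$, Hoeffding's inequality and \eqref{eq:theta} show that all the chosen rows belong to $A_m$, except with probability $e^{-cm}$. By Corollary~\ref{cor:regular} and Proposition~\ref{prop:lower}, outside a further event of probability $e^{-cm}$, any $m-1$ of them form a sound family.

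\emph{Step 1: a counting variable.}
Consider a configuration consisting of the base and arbitrary blocks $U_1,\dots,U_k\in\cT_0^Q$. Give level $\ell$ to the rows of $U_\ell$, and level $k+1$ to the base rows. Let $\Omega$ be the collection of families formed by $m-k-1$ base rows and one row of each block, with rows distinguished by their positions. Each family has $m-1$ members, and $|\Omega|\ge Q^kt^{-d}$.

Put $R_\ell=64^\ell R$, where $R\ge1$ will be fixed below. For $x\in F$, let $F^{x\to y}$ be the family obtained by replacing $x$ with $y$. Say that $y$ \emph{hits} $F\in\Omega$ if $F$ is sound, $\dist(y,F)\le t$, and, for every $\ell$ and every $x\in F$ of level $\ell$,
\[
F^{x\to y}\text{ is good}\qquad\text{and}\qquad\dist(x,F^{x\to y})\le R_\ell t.
\]
Define
\[
Z(y):=\frac{\#\{F\in\Omega:y\text{ hits }F\}}{|\Omega|\,t^d}.
\]
In Steps 2 and 3 all constants are independent of $R$. The symbol $\Ee_\ell$ denotes integration over $U_\ell\sim\nu^{\otimes Q}$ with all other rows held fixed, and $\Ee$ integrates every row of the configuration independently against $\nu$.

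\emph{Step 2: the first moment.}
For $1\le\ell\le k+1$, let $|\Omega|t^dP_\ell$ be the sum, over sound $F\in\Omega$ and $x\in F$ of level $\ell$, of
\[
\nu\{y:F^{x\to y}\text{ is good},\ \dist(y,F)\le t,\ \dist(x,F^{x\to y})>R_\ell t\}.
\]
Let $|\Omega|t^dP_*$ be the sum, over sound $F\in\Omega$ and all $x\in F$, of $\nu\{y:F^{x\to y}\text{ is not good}\}$. If every $F\in\Omega$ is sound, then \eqref{eq:good-lower} gives
\begin{equation}\label{eq:first}
\int Z\,d\nu\ge b-P_*-\sum_{\ell=1}^{k+1}P_\ell.
\end{equation}
Apply Lemma~\ref{lem:exchange} with $E=F\setminus x$. By \eqref{eq:theta}, $t^{-d}e^{-\kappa m}=o(4^{-k})$. Hence, for fixed $R$ and large $m$,
\begin{equation}\label{eq:P}
\Ee_\ell P_\ell\le CR^{-1/3}4^{-\ell}\quad(\ell\le k),\qquad\Ee(P_{k+1}+P_*)\le Cm4^{-k}.
\end{equation}

\emph{Step 3: the second moment.}
Expand $Z^2$ over ordered pairs $(F,F')$ and write
\[
\int Z^2\,d\nu=S_*+\sum_{\ell=1}^{k+1}S_\ell.
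\]
Here $S_*$ collects the diagonal, and $S_\ell$ collects the pairs whose lowest level of disagreement is $\ell$. By \eqref{eq:good}, $S_*\le C/(|\Omega|t^d)\le CQ^{-k}$.

At most $Q^{1-\ell}|\Omega|^2$ pairs enter $S_\ell$. Each such pair has rows $x\in F\setminus F'$ and $x'\in F'\setminus F$ of level $\ell$. Neither $F^{x\to y}$ nor $(F')^{x'\to y}$ contains $x$ or $x'$. If $y$ hits both $F$ and $F'$, these two families are good, and $x$ and $x'$ lie within distance $R_\ell t$ of their respective spans. Given $y$ and all other rows, the two distance constraints are independent. By \eqref{eq:good} their joint probability is at most $CR_\ell^{2d}t^{2d}\le CR_\ell^4t^{2d}$. Since $Q=4\cdot64^4$, we obtain
\begin{equation}\label{eq:S}
\Ee_\ell S_\ell\le CR^44^{-\ell}\quad(\ell\le k),\qquad\Ee(S_{k+1}+S_*)\le CR^44^{-k}.
\end{equation}

Set $\Psi_\ell=P_\ell+R^{-5}S_\ell$ for $\ell\le k$, and $\Psi_{k+1}=P_{k+1}+P_*+R^{-5}(S_{k+1}+S_*)$. By \eqref{eq:P} and \eqref{eq:S}, we can fix $R$ so large that
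\begin{equation}\label{eq:Psi}
\Ee_\ell\Psi_\ell\le b\,4^{-\ell-1}\quad(\ell\le k),\qquad\Ee\Psi_{k+1}\le Cm4^{-k}.
\end{equation}
The first bound holds for all values of the rows outside $U_\ell$.

\emph{Step 4: selecting the blocks.}
For $1\le\ell\le k+1$, define the nonnegative function
\[
\Phi_\ell:=\Ee_1\cdots\Ee_{\ell-1}(\Psi_\ell+\dots+\Psi_{k+1}).
\]
It depends only on the base and on $U_k,\dots,U_\ell$. In particular $\Phi_{k+1}$ depends only on the base, and $\Phi_1=\sum_\ell\Psi_\ell$. By \eqref{eq:Psi} and Markov's inequality, $\Phi_{k+1}\le3^{-k}$ except with probability $Cm(3/4)^k$. Also
\[
\Ee_\ell\Phi_\ell\le\Phi_{\ell+1}+b\,4^{-\ell-1}.
\]
We fill the positions $U_k,U_{k-1},\dots,U_1$ in this order, examining the candidate blocks one at a time. A candidate is accepted as $U_\ell$ if it gives
\[
\Phi_\ell\le2\bigl(\Phi_{\ell+1}+b\,4^{-\ell-1}\bigr),
\]
and is discarded otherwise. By Markov's inequality, each trial succeeds with conditional probability at least $1/2$. The $4k$ candidates therefore fill all $k$ positions, except with probability at most $\Pp\{\operatorname{Bin}(4k,1/2)<k\}\le e^{-k/2}$. Outside these exceptional events, the selected configuration satisfies
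\begin{equation}\label{eq:selected}
\sum_{\ell=1}^{k+1}\Psi_\ell=\Phi_1\le(2/3)^k+\sum_{\ell=1}^k2^\ell b\,4^{-\ell-1}\le\frac b2.
\end{equation}

\emph{Step 5: using the probes.}
Condition on base rows and candidate blocks for which \eqref{eq:selected} holds and every $F\in\Omega$ is sound. By \eqref{eq:first} and \eqref{eq:selected}, $\int Z\,d\nu\ge b/2$ and $\int Z^2\,d\nu\le R^5b/2$. Cauchy--Schwarz gives $\nu\{Z>0\}\ge b/(2R^5)$. The $k$ probes are still independent with law $\nu$, so the probability that none of them hits a family is at most $e^{-bk/(2R^5)}$.

If a probe $y$ hits $F$, the square matrix with rows $F\cup y$ has least singular value at most $\dist(y,F)\le t$. All the exceptional events above have exponentially small probability, and the proposition follows.
\end{proof}

\section{Conclusion and applications}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
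The upper bound in \eqref{eq:main} follows from Propositions~\ref{prop:lower} and~\ref{prop:upper} and Remark~\ref{rem:normalization}.

By the definition of $p$, one of the vectors $w=e_1$ and $w=e_1-e_2$ satisfies $\Pp\{Xw=0\}=p$. If $\gamma p>1$, Hoeffding's inequality shows that at least $m$ rows annihilate $w$ with probability at least $1-e^{-cm}$. This proves (b).

It remains to prove the lower bound in \eqref{eq:main}. If $p>0$, the same vector gives $\Pp\{M_m(A_m)=0\}\ge p^m$. If $p=0$, then $H=\infty$, and we may take $\kappa>h(\gamma)+2d\varepsilon$. By Corollary~\ref{cor:regular}, the first $m-1$ rows form a regular matrix with probability at least $1/2$. Applying \eqref{eq:R2} to the next row, with $s=e^{-(h(\gamma)/d+2\varepsilon)m}$, gives $\Pp\{M_m(A_m)\le s\}\ge bs^d/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Here $\gamma=2$ and $h(2)=\log4$. Theorem~\ref{thm:main}(a) and the Borel--Cantelli lemma give $M_m(A_m)^{1/m}\to1/4$ almost surely. In particular $M_m(A_m)$ is eventually positive, and it then equals $\omega(A_m)$. For the last assertion, Jensen's inequality gives $H\ge-\log\Pp\{\xi=\xi'\}\ge\log(1/p)$.
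\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
We use the monotonicity argument of \cite[Corollary~1.5]{YWS}. By \eqref{eq:main} and Borel--Cantelli, almost surely the convergence holds at every rational point of the open interval $\Gamma$. The functions $\gamma\mapsto m^{-1}\log M_m(A_m(\gamma))$ are nonincreasing, and $h$ is continuous. Bracketing a compact subset of $\Gamma$ by a sufficiently fine finite rational grid gives uniform convergence.
\end{proof}

\section{Further questions}

The entropy condition arises because our small-ball estimates expose one row at a time. When $H<\infty$, a typical value of that row has probability $e^{-Hm+o(m)}$, so one row cannot resolve much finer scales. It is natural to ask whether Theorem~\ref{thm:main}(a) holds under $\gamma p<1$ alone; for random signs this would cover all $1<\gamma<2$. The behavior of $M_m$ at $\gamma p=1$, and the case of infinite variance without a density, are also not settled here.

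\end{document}
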